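# Alignment Theorems for Unsupervised Learning from Unpaired Views with Unknown Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many datasets record one population of signals through several instruments, with no signal recorded twice and no instrument calibrated. Do such data determine the instruments, the signals and the correspondence between the views? Existing guarantees need known or highly structured operators, or components shared by the views. We answer the question for generic smooth $k$-dimensional signal models in $\mathbb R^n$. For arbitrary linear operators, we give a rank condition, indexed by the partitions of the views, that is necessary and sufficient for identification from patches of the measurement sets. For $G$ generic operators with $m$ rows it reads $m>k+(n-k)/G$, and it can hold when no two views have a linear feature in common. Strictly below this threshold, the full measurement sets do not determine the model even when the operators are known. We also prove Lipschitz stability, extend the alignment guarantee to nonlinear operators, and show that one unknown operator suffices when the model has a finite symmetry group whose action is also unknown.

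## 1 Introduction

Unpaired views of a common population arise in single-cell biology, where an assay destroys the cell it measures [Yang and Uhler, 2019], in unsupervised translation [Liu et al., 2017] and in imaging with uncalibrated devices [Basu and Bresler, 2000]. We study the observation model
$$y_i=A_{g_i}x_i,\qquad x_i\in\mathcal X\subset\mathbb R^n,\quad g_i\in[G]=\{1,\dots,G\}.$$
The learner sees $y_i$ and the label $g_i$. Both the signal set $\mathcal X$ and the operators $A_g\in\mathbb R^{m_g\times n}$ are unknown, and each signal appears in one view only. Different views may sample $\mathcal X$ with different densities, so we take the data to be the measurement sets $\mathcal Y_g=A_g\mathcal X$.

The usual approach is to fit one latent space to all the views. Without a limit on the size of that space, a perfect fit says nothing about which measurements belong together.

**Proposition 1.** *Let $\bar m=\sum_g m_g$. Any set of tuples $\mathcal Z\subset\mathcal Y_1\times\dots\times\mathcal Y_G$ that projects onto each factor is generated by a linear model in dimension $\bar m$ that reproduces the data.*

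*Proof.* Use $\mathcal Z$ as the signal set and the coordinate projections as the operators. ∎

The true model has dimension $n$, which can be much smaller than $\bar m$. We ask whether this alone singles it out. Writing $A$ for the matrix that stacks $A_1,\dots,A_G$, there are two problems.

**Operator Identification.** Do the data determine $A$ up to a change of basis $A\mapsto AT$ common to all views?

**Alignment.** Do the data determine the set $A\mathcal X$ of correctly paired tuples?

Solving both determines $\mathcal X$ up to the same change of basis, which is the most that the data allow.

### 1.1 Summary of Contributions

We consider almost every smooth model of dimension $k$, in the sense of Section 2. For a set of views $S$, let $r(S)$ be the rank of their stacked operators.

- With several unknown linear operators, the deciding condition is
$$\sum_{S\in P}\big(r(S)-k\big)>n-k\quad\text{for every partition }P\text{ of }[G]\text{ with }|P|\ge2.\tag{1}$$
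  - If (1) fails, patches of the measurement sets can be aligned incorrectly. If some partition gives the opposite strict inequality, the full sets do not determine the model, even with known operators.
  - If (1) holds, both problems have a unique solution. The operators need not be generic, and the competing operators are unrestricted.
  - Under (1), the error in the operators is at most proportional to the Hausdorff error in the data.
- With nonlinear operators, a family of decoders with a narrow enough bottleneck can match the views only by aligning them correctly.
- With a single unknown operator and any finite symmetry group, $k+m_0$ generic measurements identify the operator, the signal distribution and the group action. Here $m_0$ is the least number of vectors whose orbits span the signal space.

These are identifiability results. We do not give an efficient algorithm.

### 1.2 Related Work

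**Learning with Known Operators.** AmbientGAN [Bora et al., 2018] and equivariant imaging [Chen et al., 2021] learn from incomplete measurements of known operators; see Tachella and Davies [2026] for a survey. The closest result to ours is due to Tachella et al. [2023]. They identify any set of box-counting dimension $k$ from almost every $G$ known operators when $m>k+n/G$. They also identify it from one known operator when the set is invariant under a cyclic group and $m>2k+m_0+1$. We use their technique of counting the dimension of tuples of signals with consistent measurements. Their theorems hold for every signal set, which is impossible with unknown operators (Section 3.1). For subspace models and known masks, the number $k+(n-k)/G$ appears in Pimentel-Alarcón et al. [2016].

**Blind Calibration.** Unknown sensor gains can be recovered when the signal subspace is known [Balzano and Nowak, 2007]. Unknown tomographic angles can be recovered from moment identities [Basu and Bresler, 2000]. Both results rely on the special form of the operators.

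**Unpaired Multimodal Learning.** Gulrajani and Hashimoto [2022] identify a linear map between two domains. Sturma et al. [2023] identify the joint law of linear views from independent non-Gaussian sources. Timilsina et al. [2024] identify shared components under weaker distributional assumptions. In these works the views are linked through shared linear features. We need neither shared features nor independence, but each view must have rank above $k$, so neither setting contains the other. For unrestricted nonlinear maps, distribution matching has many solutions [Moriakov et al., 2020]. Galanti et al. [2018] proposed that limited complexity selects the right one, and Theorem 5 proves a statement of this kind.

**Genericity and Rigidity.** Lemma 10 is a version of a lemma of Sauer et al. [1991]. Using more test points than parameters follows Sontag [2002]. Saving $k$ dimensions by fixing one point follows Barański et al. [2020]. Lemma 12(a) is a form of a formula of Lovász [1977], extended by Raz and Wigderson [2019]; we prove it because the same argument gives part (b). Condition (1) has the same shape as the criterion for global rigidity of body–bar frameworks [Connelly et al., 2013].

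## 2 Signal Model Preliminaries

Let $\mathcal M$ be a compact smooth manifold of dimension $k$, with or without boundary, where $1\le k<n$. The signal set is
$$\mathcal X=f(\mathcal M),\qquad f=f_W=f_0+W\phi .$$
The maps $f_0:\mathcal M\to\mathbb R^n$ and $\phi:\mathcal M\to\mathbb R^{\ell}$ are smooth and fixed. Our statements hold for Lebesgue almost every $W\in\mathbb R^{n\times\ell}$. The learner knows none of $\mathcal M,f_0,\phi,W$. We use two assumptions on the richness of $\phi$.

**A1($q$).** The values of $w^\top\phi$ at any $q$ or fewer distinct points can be prescribed arbitrarily by choosing $w$.

**A2($q$).** The same holds for the values together with the first derivatives.

If $\mathcal M$ lies in a Euclidean space, the monomials of degree at most $2q-1$ satisfy A2($q$). Thus our theorems apply to *any* smooth model $f_0$ after an arbitrarily small random polynomial perturbation.

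If $\mathcal M\subset\mathbb R^k$, almost every hidden layer of width $2q(k+1)+1$ with an analytic non-polynomial activation satisfies A1($q$) [Amir et al., 2023]. The theorems that use only A1 therefore apply to almost every sufficiently wide generative network with one such layer.

## 3 Identifiability with Multiple Unknown Operators

Let $G\ge2$. For $S\subset[G]$, let $A_S$ stack the operators in $S$, so that $r(S)=\operatorname{rank}A_S$. We assume that $A$ has rank $n$ and that each $A_g$ has rank at least $k$.

A *candidate* consists of a compact set $\mathcal X'\subset\mathbb R^d$ and matrices $A'_g\in\mathbb R^{m_g\times d}$, where $d=n$ unless stated otherwise. We say that it

- *fits* if $A'_g\mathcal X'=\mathcal Y_g$ for all $g$;
- *fits locally* if, for each $g$, there is a nonempty open $U_g\subset\mathcal M$ with $A_gf(U_g)\subset A'_g\mathcal X'\subset\mathcal Y_g$;
- is *thick* if every nonempty relatively open subset of $\mathcal X'$ has Hausdorff dimension at least $k$.

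Every $k$-dimensional manifold is thick. The condition only excludes stray pieces of lower dimension.

**Example 3.1 (A space curve).** Let $n=3$, $k=1$ and $m_g=2$. Take any short arc from each of two views. In suitable linear coordinates they are graphs $(s,u(s))$ and $(s,v(s))$ over a common interval. The space curve $(s,u(s),v(s))$ explains both, whether or not the arcs come from the same signals. With three views, this construction needs four dimensions. We will see that for three generic views no other construction does better, so only the true curve fits in $\mathbb R^3$.

### 3.1 Can Every Model Be Identified?

Suppose $R\mathcal X=\mathcal X$ for a linear map $R\ne I$. Replacing $A_1$ by $A_1R$ leaves the data unchanged. If the remaining operators have joint rank $n$ and $A_1R\neq A_1$, no common change of basis accounts for this replacement. Hence some models must be excluded, however many views are available.

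### 3.2 Bounds for Arbitrary Operators

The construction in Example 3.1 extends to any partition $P$ of the views. Pair the views correctly inside each block, then glue the blocks along $k$ linear coordinates. This uses
$$d(P)=\sum_{S\in P}r(S)-(|P|-1)k$$
dimensions. The partition with one block has $d(P)=n$. Define
$$n_*=\min_{|P|\ge2}d(P),$$
so that (1) says $n_*>n$. We start with necessity.

**Proposition 2.** *Assume A2(1). For almost every $W$:*

*(i) There is a thick candidate in dimension $n_*$ that fits locally and has $A'\mathcal X'\not\subset A\mathcal X$. In particular, there is one in dimension $n$ if $n_*\le n$.*

*(ii) If $n_*<n$, there is a thick compact set $\mathcal X'\ne\mathcal X$ with $A_g\mathcal X'=\mathcal Y_g$ for all $g$.*

Our main theorem shows that this gluing is the only obstruction.

**Theorem 3.** *Assume $n_*>n$ and A1($q$) with $q=G(\bar m^2+1)$. For almost every $W$, every candidate that fits locally satisfies $A'=AT$ for an invertible $T$. Moreover:*

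*(i) The set $T\mathcal X'\setminus\mathcal X$ has Hausdorff dimension less than $k$. It is empty if the candidate is thick.*

*(ii) If the candidate fits, then $\mathcal X\subset T\mathcal X'$.*

*In particular, a thick candidate that fits is the true model up to a change of basis.*

Both proofs are in Appendix B. Together they give an exact criterion: under A2($q$), for almost every $W$, all thick candidates that fit locally are pieces of the true model **if and only if** (1) holds. Under (1) the dimension $n$ is also identified, since padding a smaller candidate with zeros would contradict the invertibility of $T$.

With known operators, wrong tuples can be excluded one at a time. Here the candidate can adapt its operators to any given tuple, and it can explain different views with different parts of $\mathcal X'$. The proof extracts many tuples at once and shows that they span at least $d(P)$ dimensions for some partition $P$.

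### 3.3 Consequences for Common Operators

**Generic Operators.** In this case the condition reduces to one inequality.

**Corollary 4.** *Let $k\le m\le n$. For almost every $A_1,\dots,A_G\in\mathbb R^{m\times n}$, we have $n_*>n$ if and only if*
$$m>k+\frac{n-k}{G},$$
*and $n_*<n$ if and only if the opposite strict inequality holds.*

*Proof.* Almost everywhere, $r(S)=\min(n,|S|m)$. The partition into singletons has $d(P)=k+G(m-k)$. A partition with no block of rank $n$ has $d(P)=Gm-(|P|-1)k$, which is at least as large. A partition with at least two blocks, one of rank $n$, has $d(P)\ge n+m-k$. This is at least $n$, and exceeds $n$ when $m>k$. ∎

For instance, three generic views with $m=3$ identify a generic curve in $\mathbb R^6$, although their row spaces intersect pairwise only in zero.

**Masks.** Suppose each coordinate is recorded by exactly two views, and regard it as an edge between them. Each view may mix its coordinates by an unknown invertible matrix. Then $\sum_{S\in P}r(S)-n$ counts the edges between different blocks. By the tree packing theorem [Tutte, 1961; Nash-Williams, 1961], (1) holds exactly when $k$ edge-disjoint spanning trees remain after deleting any one edge.

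### 3.4 Nonlinear Operators

Now let $x=f(t)$, where $t$ has an atomless law $\mu$ on $\mathcal M$. Let $A_g:\mathbb R^n\to\mathbb R^{m_g}$ be Borel maps that are $C^1$ on an open set $\Omega$ of full measure. Let $r(S)$ be the minimum rank of the Jacobian of $A_S$ on $\Omega$, and define $n_*$ as before.

The learner uses decoders $D_\theta=(D_{\theta,1},\dots,D_{\theta,G}):\mathbb R^d\to\mathbb R^{\bar m}$ with parameter $\theta\in\mathbb R^p$. We assume only that $D_\theta(z)$ is locally Lipschitz in $(\theta,z)$, as is the case for a ReLU network.

**Theorem 5.** *Assume $d<n_*$ and A1($q$) with $q=G(p+1)$. For almost every $W$, the following holds for every $\theta$ and every random vector $z\in\mathbb R^d$.*

*If the law of $D_{\theta,g}(z)$ is absolutely continuous with respect to that of $A_g(x)$ for each $g$, then $D_\theta(z)\in A(\mathcal X)$ almost surely. If these laws are also equal for at least one $g$, then $D_\theta(z)$ has the joint law of $(A_1(x),\dots,A_G(x))$.*

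The proof is in Appendix B. The requirement on $q$ says that the data generator is richer than the decoders. The first conclusion can fail at $d=n_*$: use the candidate of Proposition 2(i), with $\mu$ of positive density.

For linear operators and linear decoders with $d=n$, the theorem identifies the joint law of the views under (1). The same threshold applies to phaseless measurements $|A_gx|$, whose Jacobians have the same ranks.

## 4 Learning with a Single Unknown Operator and an Unknown Symmetry

Let $\Gamma\subset GL_n(\mathbb R)$ be a group with $G$ elements. Suppose it also acts smoothly on $\mathcal M$ and preserves an atomless law $\mu$, and that $\mu$-almost every point has trivial stabilizer. We use the symmetrized generator
$$\tilde f(t)=\frac1G\sum_{\gamma\in\Gamma}\gamma^{-1}f_W(\gamma t).$$
It satisfies $\tilde f(\gamma t)=\gamma\tilde f(t)$, so $x=\tilde f(t)$ with $t\sim\mu$ has a $\Gamma$-invariant law.

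We observe the law of $Ax$ for one matrix $A\in\mathbb R^{m\times n}$. As noted by Chen et al. [2021], the matrices $A\gamma$ then act as additional views. Let $m_0$ be the least number of rows for which these matrices can have joint rank $n$. It equals $\lceil\max_jc_j/s_j\rceil$, where $c_j$ and $s_j$ are the multiplicities and dimensions of the complex irreducible components of the action. This is the necessary number of measurements found by Tachella et al. [2023].

**Theorem 6.** *Let $m\ge k+m_0$ and assume A1($q$) with $q=G^2(Gmn+1)$. For almost every $A$ and almost every $W$, the following holds.*

*Let $\Gamma'\subset GL_n(\mathbb R)$ be any group with $G$ elements, let $z$ have a $\Gamma'$-invariant law, and let $A'\in\mathbb R^{m\times n}$. Suppose that $A'z$ has the law of $Ax$, and that the vectors $A'\gamma'z$, $\gamma'\in\Gamma'$, are almost surely distinct. Then there is an invertible $T$ such that*
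$$A'=AT,\qquad Tz\overset{d}{=}x,\qquad T\Gamma'T^{-1}=\Gamma .$$

The proof is in Appendix C. The true model satisfies the distinctness condition for almost every $A$ and $W$. Without that condition, $\Gamma'$ could act only on coordinates that $A'$ ignores.

The learner needs to know only $n$ and the order of the group. For cyclic shifts of a signal or an image, $m_0=1$, so $k+1$ measurements suffice.

## 5 Noisy and Finite Measurement Data

Gaussian noise of unknown covariance does not affect identifiability among compactly supported models.

**Proposition 7.** *Let $y$ be bounded, and let $\epsilon\sim\mathcal N(0,\Sigma)$ be independent of $y$. The law of $y+\epsilon$ determines $\Sigma$ and the law of $y$.*

*Proof.* As $s\to\infty$, we have $\log\mathbb E\,e^{s\,w^\top(y+\epsilon)}=s^2w^\top\Sigma w/2+O(s)$. This determines $\Sigma$. Dividing characteristic functions then gives the law of $y$. ∎

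Errors in the measurement sets have a proportional effect on the operators. Write $d_H$ for the Hausdorff distance.

**Theorem 8.** *In the linear setting of Section 3, assume $n_*>n$ and A2($q$) with $q=G(\bar m^2+1)$. For almost every $W$ there are $C,\varepsilon_0>0$ with the following property. Every candidate with $\max_gd_H(A'_g\mathcal X',\mathcal Y_g)\le\varepsilon\le\varepsilon_0$ satisfies*
$$A'=(A+H)T,\qquad\|H\|\le C\varepsilon,$$
*for an invertible $T$.*

The proof is in Appendix D.

**Corollary 9.** *Under the same assumptions, let $\hat{\mathcal Y}_g$ consist of $N$ independent samples from view $g$, with latent densities bounded below on $\mathcal M$. Choose a candidate that minimizes $\max_gd_H(A'_g\mathcal X',\hat{\mathcal Y}_g)$ to within $1/N$. With probability tending to one, there is an invertible $T$ with*
$$\|A'T^{-1}-A\|=O\big((\log N/N)^{1/k}\big).$$

*Proof.* Cover $\mathcal M$ by $O(\delta^{-k})$ balls of radius $\delta$, each of probability at least $c\delta^k$. If $\delta$ is a large multiple of $(\log N/N)^{1/k}$, then with probability tending to one every ball is sampled in every view. Hence $d_H(\hat{\mathcal Y}_g,\mathcal Y_g)=O(\delta)$. The true model is a candidate, so the chosen candidate satisfies Theorem 8 with $\varepsilon=O(\delta)$. ∎

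## 6 Conclusions and Future Work

For generic low-dimensional models, one inequality on the ranks of the operators decides whether patches of unpaired views can be calibrated and aligned. Apart from the equality case $n_*=n$, unknown operators require no more measurements than known ones.

Three questions remain open. At equality, local fits are ambiguous, but the global shapes of the measurement sets may resolve the ambiguity. Our necessary conditions concern supports, so densities may help below the threshold when all views are known to sample the same law. Finally, we do not know when the estimator of Corollary 9 can be computed efficiently.

## References

- T. Amir, S. Gortler, I. Avni, R. Ravina and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*, 2023.
- L. Balzano and R. Nowak. Blind calibration of sensor networks. *IPSN*, 2007.
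- K. Barański, Y. Gutman and A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 2020.
- S. Basu and Y. Bresler. Uniqueness of tomography with unknown view angles. *IEEE Trans. Image Processing*, 2000.
- A. Bora, E. Price and A. Dimakis. AmbientGAN: Generative models from lossy measurements. *ICLR*, 2018.
- D. Chen, J. Tachella and M. Davies. Equivariant imaging: Learning beyond the range space. *ICCV*, 2021.
- R. Connelly, T. Jordán and W. Whiteley. Generic global rigidity of body–bar frameworks. *J. Combin. Theory B*, 2013.
- T. Galanti, L. Wolf and S. Benaim. The role of minimal complexity functions in unsupervised learning of semantic mappings. *ICLR*, 2018.
- I. Gulrajani and T. Hashimoto. Identifiability conditions for domain adaptation. *ICML*, 2022.
- M.-Y. Liu, T. Breuel and J. Kautz. Unsupervised image-to-image translation networks. *NeurIPS*, 2017.
- L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, 1977.
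- N. Moriakov, J. Adler and J. Teuwen. Kernel of CycleGAN as a principal homogeneous space. *ICLR*, 2020.
- C. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.*, 1961.
- D. Pimentel-Alarcón, N. Boston and R. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE J. Sel. Topics Signal Processing*, 2016.
- O. Raz and A. Wigderson. Subspace arrangements, graph rigidity and derandomization through submodular optimization. In *Building Bridges II*, 2019.
- T. Sauer, J. Yorke and M. Casdagli. Embedology. *J. Statistical Physics*, 1991.
- E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Science*, 2002.
- N. Sturma, C. Squires, M. Drton and C. Uhler. Unpaired multi-domain causal representation learning. *NeurIPS*, 2023.
- J. Tachella, D. Chen and M. Davies. Sensing theorems for unsupervised learning in linear inverse problems. *JMLR*, 2023. arXiv:2203.12513.
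- J. Tachella and M. Davies. Self-supervised learning from noisy and incomplete data. arXiv:2601.03244, 2026.
- S. Timilsina, S. Shrestha and X. Fu. Identifiable shared component analysis of unpaired multimodal mixtures. *NeurIPS*, 2024.
- W. Tutte. On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.*, 1961.
- K. Yang and C. Uhler. Multi-domain translation by learning uncoupled autoencoders. Preprint, 2019.

## A Proof Preliminaries

Fix a countable dense subset $Q$ of the interior of $\mathcal M$. If $\mathcal M$ has a boundary, extend $f_0$ and $\phi$ smoothly to a slightly larger manifold without boundary. Rank conditions are needed only at points of $\mathcal M$.

The *pattern* of a tuple $(t_1,\dots,t_G)\in\mathcal M^G$ is the partition of $[G]$ according to equality of its entries. A tuple is *diagonal* if all its entries are equal.

**Lemma 10.** *Let $F(W,u)$ be $C^1$ on an open subset of $\mathbb R^a\times\mathbb R^c$, and let $D(u)$ be locally Lipschitz. The set of $W$ for which some $u$ satisfies $F(W,u)=D(u)$ and $\operatorname{rank}\partial_WF(W,u)>c$ has measure zero.*

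*Proof.* Near such a solution, select $c+1$ components $\bar F$ of $F$ and split $W=(W',W'')$ so that $\partial_{W''}\bar F$ is invertible. The map $(W,u)\mapsto(W',u,\bar F(W,u))$ has a local $C^1$ inverse $\Psi$. Nearby solutions satisfy $(W,u)=\Psi(W',u,\bar D(u))$, where $\bar D$ denotes the same components of $D$.

Their $W$-components therefore lie in a locally Lipschitz image of a subset of $\mathbb R^{a-1}$, which is null in $\mathbb R^a$. Countably many neighbourhoods cover all the solutions. ∎

By using charts, we may also let $u$ range over a manifold.

**Lemma 11.** *Let $C_1,\dots,C_b$ be $C^1$ maps on an open set $\Omega\subset\mathbb R^n$, with Jacobian ranks at least $r_1,\dots,r_b$. Let $D_\theta(z)$ be locally Lipschitz in $(\theta,z)\in\mathbb R^p\times\mathbb R^d$. Assume A1($bN$), where*
$$N>p,\qquad d<\sum_ir_i-(b-1)k .$$
*Call $(s^1,\dots,s^N)\in\mathcal M^N$ exceptional for $W$ if there are $\theta,z^1,\dots,z^N$ and $bN$ distinct points $t_i^j\in f_W^{-1}(\Omega)$ such that*
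$$t_1^j=s^j,\qquad\big(C_i(f_W(t_i^j))\big)_{i\le b}=D_\theta(z^j)\qquad(j=1,\dots,N).\tag{2}$$
*Then each fixed tuple is exceptional only for a null set of $W$. Consequently, for any probability measure $\mu$ on $\mathcal M$ and almost every $W$, the exceptional tuples form a $\mu^N$-null set.*

*Proof.* The unknowns in (2) are $\theta$, the $z^j$ and the $t_i^j$ with $i\ge2$. Their total dimension is
$$p+N\big(d+(b-1)k\big)\le p+N\Big(\sum_ir_i-1\Big)<N\sum_ir_i .$$
By A1, the affine map $W\mapsto(f_W(t_i^j))_{i,j}$ is onto. The derivative in $W$ of $(C_i(f_W(t_i^j)))_{i,j}$ thus has rank at least $N\sum_ir_i$, and Lemma 10 applies.

The set of pairs $(W,s)$ with $s$ exceptional is a projection of a locally closed set, so it is $\sigma$-compact. Fubini's theorem gives the last claim. ∎

The next lemma describes first-order changes of a correct pairing. For $B\in\mathbb R^{n\times k}$ and nonempty $S\subset[G]$, define the linear map
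$$\Lambda_B^S(x,\tau)=\big(A_g(x+B\tau_g)\big)_{g\in S},\qquad x\in\mathbb R^n,\ \tau_g\in\mathbb R^k .$$
Let $\mathcal U$ be the nonempty Zariski open set of $B$ at which all these maps have their maximal ranks, denoted $e(S)$. Write $\Lambda_B=\Lambda_B^{[G]}$.

**Lemma 12.** *(a) We have $e(S)=|S|k+\min_P\sum_{S'\in P}(r(S')-k)$, where $P$ ranges over all partitions of $S$.*

*(b) Suppose $n_*>n$. For $B\in\mathcal U$, the equation $\Lambda_B(x,\tau)=0$ implies $\tau_1=\dots=\tau_G$. Moreover,*
$$\bigcap_{B\in\mathcal U}\operatorname{range}\Lambda_B=\operatorname{range}A .$$

*Proof.* We first prove a splitting property. Suppose that $y\in\operatorname{range}\Lambda_B^S$ for all $B\in\mathcal U$, and that $y=\Lambda^S_{B_0}(x,\tau)$ with $B_0\in\mathcal U$. Let $P$ be the partition of $S$ into the level sets of $g\mapsto\tau_g$. We claim that
$$e(S)=\sum_{S'\in P}e(S').\tag{3}$$

The rank is constant near $B_0$, so $(x,\tau)$ extends to a smooth solution of $\Lambda^S_B(x(B),\tau(B))=y$. Put $E=\operatorname{range}\Lambda^S_{B_0}$. Differentiating in a direction $\dot B$ gives $(A_g\dot B\tau_g)_g\in E$.

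Let $\dot B$ have the vector $v$ in column $a$ and zeros elsewhere. Then $(\tau_{g,a}A_gv)_g\in E$ for every $v$. So the map $J_a$ that multiplies block $g$ by $\tau_{g,a}$ sends $\operatorname{range}A_S$ into $E$. It also preserves $\bigoplus_g\operatorname{range}(A_gB_0)$. These two spaces span $E$, hence $J_aE\subset E$.

The coordinate projections onto the blocks of $P$ are polynomials in $J_1,\dots,J_k$, so they preserve $E$. Thus $E=\bigoplus_{S'\in P}\operatorname{range}\Lambda^{S'}_{B_0}$, which proves (3).

(a) The kernel vectors with constant $\tau$ form a space of dimension $k+n-r(S)$. Hence $e(S)\le r(S)+(|S|-1)k$. Since $e$ is subadditive, this gives the upper bound in (a).

If there are no other kernel vectors, the partition with one block attains the bound. Otherwise, apply (3) with $y=0$ and a nonconstant $\tau$, and use induction on $|S|$.

(b) By (a), $e([G])=n+(G-1)k$. For a partition with at least two blocks, (a) gives $\sum_{S\in P}e(S)\ge n_*+(G-1)k$, which is larger. So (3) forces $\tau$ to be constant. Taking $y=0$ proves the first claim. Taking $y$ in the intersection gives $y=A(x+B_0\tau_1)$, which proves the second. ∎

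## B Proofs for Multiple Operators

**Proof of Proposition 2.** Fix $t_0\in Q$ and a chart around it. By A2(1), the pair $(f(t_0),Df(t_0))$ is an affine surjective function of $W$. So for almost every $W$, each $A_gf$ is a nowhere-zero embedding on a neighbourhood $U$ of $t_0$. We may also assume that $f$ is an immersion at every point of $Q$. Let $P$ attain $n_*$.

(i) As the points $t_S$ range over $U$, the tuples $(A_Sf(t_S))_{S\in P}$ form a manifold of dimension $|P|k>k$. Choose one of them outside $A\mathcal X$.

For each block, choose a linear map $C_S:\operatorname{range}A_S\to\mathbb R^k$ such that $C_SA_Sf$ is a local diffeomorphism at $t_S$ and does not vanish there. After composing with invertible matrices, all the values $C_SA_Sf(t_S)$ equal one vector $u_0$. Let $\psi_S$ be the local inverses, defined on a common closed ball around $u_0$.

As $u$ ranges over this ball, the tuples $(A_Sf(\psi_S(u)))_{S\in P}$ form an embedded $k$-dimensional ball in
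$$L'=\Big\{(y_S)\in\bigoplus_{S\in P}\operatorname{range}A_S:\ C_Sy_S\text{ does not depend on }S\Big\}.$$
The maps $C_S$ are onto, so $\dim L'=d(P)=n_*$. Identify $L'$ with $\mathbb R^{n_*}$ and use the coordinate projections as operators. This candidate is thick, fits locally, and generates the chosen tuple outside $A\mathcal X$.

(ii) Now $P$ minimizes $d$ over all partitions, including the one with a single block. Apply Lemma 12(a) to the family $(A_S)_{S\in P}$. The generic rank for this family is $(|P|-1)k+d(P)=\sum_Sr(S)$. Hence, for almost every $W$, the map
$$(x,(t_S))\longmapsto\big(A_S(x-f(t_S))\big)_{S\in P}\in\bigoplus_{S\in P}\operatorname{range}A_S\tag{4}$$
is a submersion at $\iota(t_0)$, where $\iota(t)=(f(t),t,\dots,t)$.

Near that point, its zero set $Z$ is a manifold of dimension $n+k-d(P)>k$, and it contains $\iota(t)$ for $t$ near $t_0$. The projection of $Z$ to the $x$-coordinate is an immersion there, because each $A_SDf(t_0)$ is injective.

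Take a bump function $\chi$ supported near $t_0$ with $\chi(t_0)=1$. In a chart of $Z$, replace $\iota(t)$ by $\iota(t)+\chi(t)w$. This defines smooth maps $f'$ and $\psi_S$ on $\mathcal M$ with $A_Sf'=A_Sf\circ\psi_S$.

For small $w$, each $\psi_S$ is a diffeomorphism of $\mathcal M$, so $A_gf'(\mathcal M)=\mathcal Y_g$ for all $g$. As $w$ varies, $f'(t_0)$ covers a set of dimension greater than $k$, so we can choose $f'(t_0)\notin\mathcal X$. Finally, $f'$ is an immersion on a dense open set, so $f'(\mathcal M)$ is thick. ∎

**Proof of Theorem 3.**

*Step 1: a lower bound on affine spans.* Let $N=\bar m^2+1$. For almost every $W$, the following holds. Let $S_1,\dots,S_b$ be disjoint nonempty sets of views, and let $t_i^j$ be $bN$ distinct points with all $t_1^j\in Q$. Then
$$\dim\operatorname{aff}\Big\{\big(A_{S_i}f(t_i^j)\big)_{i\le b}:\ j\le N\Big\}\ \ge\ \sum_ir(S_i)-(b-1)k.\tag{5}$$
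To see this, apply Lemma 11 with $C_i=A_{S_i}$, with $d$ one less than the right side of (5), and with $D_\theta$ ranging over all affine maps. These have $p\le\bar m(d+1)\le\bar m^2$ parameters. There are only countably many choices of the sets $S_i$ and of tuples in $Q^N$. Fix $W$ outside all the resulting null sets.

*Step 2: tuples over one view.* Let a candidate fit locally, and put $L'=\operatorname{range}A'$. Fix a view $g$ and an infinite sequence of distinct points $t_g^j\in Q\cap U_g$. By the local fit, there are $x^j\in\mathcal X'$ and points $t_h^j\in\mathcal M$, $h\ne g$, such that
$$A'x^j=\big(A_hf(t_h^j)\big)_{h\in[G]} .$$
Pass to a subsequence with three properties:

1. The pattern of the tuple $(t^j_h)_h$ does not depend on $j$.
2. For each $h$, the sequence $j\mapsto t_h^j$ is constant or injective. Let $I_g$ be the set of views where it is injective, so that $g\in I_g$.
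3. We have $t_h^j\ne t_{h'}^{j'}$ whenever $h,h'\in I_g$ and $j\ne j'$.

The first two follow from the pigeonhole principle. The third is obtained greedily, since each selected tuple conflicts with only finitely many others.

Let $\Delta_g\subset L'$ be the span of the differences $A'x^j-A'x^{j'}$. Its vectors vanish on the views outside $I_g$. For any $V\subset I_g$ containing $g$, let $P_V$ be the restriction of the common pattern to $V$. By (5), the projection of $\Delta_g$ onto the views in $V$ has dimension at least
$$k+\sum_{S\in P_V}\big(r(S)-k\big).\tag{6}$$

*Step 3: covering all the views.* Put $g_1=1$ and $V_1=I_{g_1}$. While some view is uncovered, choose $g_i\notin V_1\cup\dots\cup V_{i-1}$ and put
$$V_i=I_{g_i}\setminus(V_1\cup\dots\cup V_{i-1}).$$
The partitions $P_{V_i}$, each taken from the sequence for $g_i$, together form a partition $P$ of $[G]$.

The spaces $\Delta_{g_1},\dots,\Delta_{g_{i-1}}$ vanish on $V_i$. Adding $\Delta_{g_i}$ to their sum therefore raises the dimension by at least (6) with $V=V_i$. Consequently,
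$$n\ge\dim L'\ge\sum_i\Big(k+\sum_{S\in P_{V_i}}(r(S)-k)\Big)\ge d(P).$$

Since $n_*>n$, the partition $P$ has one block. Thus $V_1=[G]$, and the tuples in the subsequence for view 1 are diagonal. It follows that $\Delta_1\subset L'\cap\operatorname{range}A$, and (6) gives $\dim\Delta_1\ge n$. Hence $L'=\operatorname{range}A$, and $A'=AT$ with $T$ invertible.

*Step 4: proof of (i).* Let $x\in T\mathcal X'\setminus\mathcal X$. There are points $t_g$ with $A_gx=A_gf(t_g)$ for all $g$. They are not all equal, because $A$ is injective. So $x$ is the first coordinate of a zero of (4), for some $P$ with $|P|\ge2$ and distinct points $t_S$.

By A1, the derivative of (4) in $W$ is onto at every such point. By the parametric transversality theorem, for almost every $W$ these zeros lie in a manifold of dimension $n+k-d(P)<k$, which is empty if this number is negative. The excluded null set does not depend on the candidate.

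This proves the dimension bound. The set $T\mathcal X'\setminus\mathcal X$ is relatively open in $T\mathcal X'$, so it is empty for a thick candidate.

*Step 5: proof of (ii).* Suppose that the candidate fits and that the open set $\{t:f(t)\notin T\mathcal X'\}$ is nonempty. We may use this set as $U_1$. Step 3 then yields $t\in U_1$ and $x'\in\mathcal X'$ with $ATx'=Af(t)$. Thus $f(t)=Tx'$, a contradiction. ∎

**Proof of Theorem 5.** Let $N=p+1$. For each partition $P$ with $|P|\ge2$, apply Lemma 11 to the maps $A_S$, $S\in P$, listing first the block that contains view 1. This is allowed because $d<n_*\le d(P)$. For almost every $W$, all the exceptional sets are $\mu^N$-null. By Fubini's theorem, we may also assume that $f(t)\in\Omega$ for $\mu$-almost every $t$.

Let $\theta$ and $z$ satisfy the hypothesis. Given $z$, draw $t_g$ from the conditional law of $t\sim\mu$ given $A_g(f(t))=D_{\theta,g}(z)$. By absolute continuity this is well defined almost surely, and
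$$D_\theta(z)=\big(A_g(f(t_g))\big)_{g\in[G]}\quad\text{almost surely}.$$
The law of each $t_g$ is absolutely continuous with respect to $\mu$. It equals $\mu$ if the two laws of view $g$ agree.

Suppose that $(t_1,\dots,t_G)$ has some pattern $P$ with $|P|\ge2$ with positive probability. Take $N$ independent copies. With positive probability, all of them have pattern $P$. Since $\mu$ is atomless, points from different copies are almost surely distinct.

Thus $(t_1^1,\dots,t_1^N)$ is exceptional with positive probability. Its law is absolutely continuous with respect to $\mu^N$, so this is a contradiction. Therefore $t_1=\dots=t_G$ almost surely, and both conclusions follow. ∎

## C Proof of Theorem 6

*Step 1: two properties of almost every $A$.* Let $A_0$ consist of the first $m_0$ rows of $A$. For almost every $A$, the matrices $A_0\gamma$ have joint rank $n$. For $S\subset\Gamma$, let $r_0(S)$ and $r(S)$ be the joint ranks of $(A_0\gamma)_{\gamma\in S}$ and $(A\gamma)_{\gamma\in S}$.

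Order $\Gamma$, and let $\delta_\gamma$ be the increase in rank when $A_0\gamma$ is added to its predecessors. Then $\sum_\gamma\delta_\gamma=n$ and $r_0(S)\ge\sum_{\gamma\in S}\delta_\gamma$. All right translates of $S$ have the same rank, so averaging over them gives $r_0(S)\ge|S|n/G$.

There are at least $k$ further generic rows. Hence, for almost every $A$ and every nonempty $S$,
$$r(S)\ge\min\{n,\ |S|n/G+k\}>k .$$
Let $S_1,\dots,S_b\subset\Gamma$ be nonempty and not necessarily disjoint, with $b\ge2$ and $\sum_i|S_i|=G$. Then
$$\sum_ir(S_i)-(b-1)k>n.\tag{7}$$
Indeed, if one rank equals $n$, this holds because the others exceed $k$. If none does, the ranks sum to at least $n+bk$.

The second property is that, for invertible $U$,
$$\{A\gamma U:\gamma\in\Gamma\}=\{A\gamma:\gamma\in\Gamma\}\ \text{ and }\ AU=A\quad\Longrightarrow\quad U=I.\tag{8}$$
Such a $U$ satisfies $A_0\gamma U=A_0\sigma(\gamma)$ for some map $\sigma:\Gamma\to\Gamma$, and these equations determine $U$. So $U$ belongs to a finite set that depends only on $A_0$. Almost every choice of the next row of $A$ is fixed by no member of this set other than $I$.

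*Step 2: genericity of $W$.* The values of $\tilde f$ at up to $q/G$ points in distinct free orbits can be prescribed arbitrarily: to obtain $\tilde f(t)=v$, set $f_W(\gamma t)=\gamma v$ for all $\gamma$. The proof of Lemma 11 therefore applies to $\tilde f$, with "distinct points" replaced by "points in distinct free orbits".

We apply it with $d=n$, with $D_\theta$ ranging over all $Gm\times n$ matrices, and with $N=Gmn+1$. The maps $C_i$ stack the matrices $A\gamma$, $\gamma\in S_i$, for each family of sets as in (7).

Also, by Fubini's theorem, for almost every $W$, any $n$ independent copies of $x$ are almost surely linearly independent. So the law of $x$ gives zero mass to every proper subspace.

*Step 3: each candidate orbit lifts to one true orbit.* Each $A'\gamma'z$ has the law of $Ax$. As in the proof of Theorem 5, lift these vectors to points $t_{\gamma'}$ of law $\mu$ with
$$A'\gamma'z=A\tilde f(t_{\gamma'}).$$
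Almost surely these points are distinct and have free orbits.

Partition $\Gamma'$ according to the orbit of $t_{\gamma'}$. Choose a representative $s_i$ among the points of each block, with $s_1=t_I$, where $I$ is the identity. In block $i$, write $t_{\gamma'}=\pi(\gamma')s_i$. Then $\pi$ is injective on each block, and
$$A'\gamma'z=A\pi(\gamma')\tilde f(s_i).$$

There are finitely many possibilities for the partition and for $\pi$. Suppose one with $b\ge2$ blocks has positive probability. The images of its blocks under $\pi$ satisfy (7). Independent copies almost surely occupy different orbits, so $N$ copies give an exceptional tuple with positive probability. This contradicts Step 2.

Hence, almost surely, there is a bijection $\pi:\Gamma'\to\Gamma$ with $\pi(I)=I$ such that
$$A'\gamma'z=A\pi(\gamma')\tilde f(t_I)\quad\text{for all }\gamma'.\tag{9}$$

*Step 4: one change of basis.* Fix a bijection $\pi$ that occurs with positive probability. On that event the values of $\tilde f(t_I)$ span $\mathbb R^n$. By (9), the range of the stacked matrix $(A'\gamma')_{\gamma'}$ contains the $n$-dimensional range of $(A\pi(\gamma'))_{\gamma'}$. So there is an invertible $T_\pi$ with
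$$A'\gamma'=A\pi(\gamma')T_\pi\quad\text{for all }\gamma' .$$

If $\pi'$ also has positive probability, then $U=T_\pi T_{\pi'}^{-1}$ satisfies the hypotheses of (8). All the $T_\pi$ therefore equal one matrix $T$. Taking $\gamma'=I$ gives $A'=AT$. Equation (9) gives $Tz=\tilde f(t_I)$ almost surely, so $Tz$ has the law of $x$.

Finally, let $\eta\in\Gamma'$ and $U=T\eta T^{-1}$. Then $A\pi(\gamma')U=A\pi(\gamma'\eta)$ for all $\gamma'$. Applying (8) to $U\pi(\eta)^{-1}$ gives $U=\pi(\eta)$. Hence $T\Gamma'T^{-1}=\Gamma$. ∎

## D Proof of Theorem 8

Put $L=\operatorname{range}A$. Condition (1) implies $\bar m>n$, so $L^\perp\ne\{0\}$.

*Step 1: a local inequality.* By Lemma 12(b), there are $B_1,\dots,B_c\in\mathcal U$ with $c\le\bar m$ and $\bigcap_i\operatorname{range}\Lambda_{B_i}=L$. Fix $N=cn\le q$ distinct points $s^1,\dots,s^N\in Q$ and charts around them.

For a linear map $H:\mathbb R^n\to L^\perp$, vectors $x^j\in\mathbb R^n$, and points $t_g^j$ with $t_1^j=s^j$ held fixed, define
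$$F(H,x,t)=\Big((A+H)x^j-\big(A_gf(t_g^j)\big)_{g\in[G]}\Big)_{j\le N}.$$
This map vanishes at the base point $H=0$, $x^j=f(s^j)$, $t_g^j=s^j$. A vector in the kernel of its derivative there satisfies
$$\dot Hf(s^j)=\Lambda_{Df(s^j)}(-\dot x^j,\tau^j),\qquad\tau_1^j=0\qquad(j\le N).\tag{10}$$

By A2, there is a $W$ for which the pairs $(f(s^j),Df(s^j))$ run through all combinations of a standard basis vector of $\mathbb R^n$ with one of the $B_i$. For this $W$, (10) puts every column of $\dot H$ in $L\cap L^\perp$, so $\dot H=0$. Lemma 12(b) then gives $\tau^j=0$, and hence $\dot x^j=0$.

The entries of the derivative are affine in $W$, so it is injective for almost every $W$. For such $W$, in a neighbourhood of the base point,
$$\|H\|\le C_1\|F(H,x,t)\|.\tag{11}$$

Next apply Lemma 11 with one tuple, $p=0$ and $D(z)=Az$. It shows that for almost every $W$,
$$t_1\in Q\ \text{ and }\ \big(A_gf(t_g)\big)_g\in L\quad\Longrightarrow\quad t_1=\dots=t_G.\tag{12}$$
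Fix $W$ satisfying (11), (12) and Theorem 3.

*Step 2: compactness.* Call an $n$-dimensional subspace $L'\subset\mathbb R^{\bar m}$ *$\varepsilon$-consistent* if the following holds. For every $g$ and $t\in\mathcal M$, there is a tuple with $t_g=t$ for which $(A_hf(t_h))_h$ is within $\sqrt G\,\varepsilon$ of $L'$.

We claim that, for suitable $C$ and $\varepsilon_0$, every $\varepsilon$-consistent subspace with $\varepsilon\le\varepsilon_0$ equals $\operatorname{range}(A+H)$ for some $H:\mathbb R^n\to L^\perp$ with $\|H\|\le C\varepsilon$.

Otherwise, there are $\varepsilon_\nu\to0$ and $\varepsilon_\nu$-consistent subspaces $L_\nu$ for which this fails with $C=\nu$. Pass to a subsequence with $L_\nu\to L_\infty$. Since $\mathcal M$ is compact, $L_\infty$ is $0$-consistent. The set $L_\infty\cap\prod_g\mathcal Y_g$, with the coordinate projections, is then a candidate that fits. Theorem 3 gives $L_\infty=L$. So for large $\nu$ we have $L_\nu=\operatorname{range}(A+H_\nu)$, with $H_\nu:\mathbb R^n\to L^\perp$ and $H_\nu\to0$.

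Consistency with $g=1$ and $t=s^j$ supplies $x_\nu,t_\nu$ such that
$$\|F(H_\nu,x_\nu,t_\nu)\|\le\sqrt{NG}\,\varepsilon_\nu .$$
By (12), the only possible limit point of the $j$th tuple is $(s^j,\dots,s^j)$, so the tuples converge. Since $A$ is injective, $x_\nu^j\to f(s^j)$ as well. Inequality (11) now gives $\|H_\nu\|\le C_1\sqrt{NG}\,\varepsilon_\nu$ for large $\nu$. This contradiction proves the claim.

*Step 3: conclusion.* For a candidate as in the theorem, every $n$-dimensional subspace containing $\operatorname{range}A'$ is $\varepsilon$-consistent. If $A'$ had rank less than $n$, one such subspace would contain a nonzero vector of $L^\perp$. No space $\operatorname{range}(A+H)$ with $H:\mathbb R^n\to L^\perp$ contains such a vector.

Hence $A'$ has rank $n$, and $\operatorname{range}A'=\operatorname{range}(A+H)$ with $\|H\|\le C\varepsilon$. This gives $A'=(A+H)T$ with $T$ invertible. ∎
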